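# Approximating Recoverable Robust Shortest Paths with Bounded Recovery in Planar Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-distance recoverable robust shortest path problem, a simple path is chosen before the costs are known and may afterwards be exchanged for a path with at most $k$ new arcs. In general digraphs the problem admits no approximation at all unless P = NP, already for $k=2$ and interval scenarios. We show that planarity removes this obstacle. For every fixed $k$, planar digraphs and interval scenarios, we give a randomized $(1+\varepsilon)$-approximation in quasi-polynomial time and a randomized constant-factor approximation in polynomial time. For a fixed number $r$ of discrete scenarios, both factors are multiplied by $r$. If $k$ or $r$ is unbounded, the planar problem remains inapproximable.

Both algorithms follow from a weighted, approximate version of Schrijver's disjoint paths theorem. We obtain the same two guarantees for a fixed number of vertex-disjoint paths in a planar digraph when every path has its own nonnegative cost function. The main ingredient is a quasi-polynomial approximation scheme for a class of weighted 2-SAT problems with hard clauses.

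**Keywords:** recoverable robustness; shortest path problem; disjoint paths; planar digraphs; approximation scheme

## 1. INTRODUCTION

### 1.1. Recoverable Paths in Planar Networks

A road or railway line is planned long before its construction costs are known, and later only a few sections can be moved. Büsing [7] modeled this situation as follows.

**Definition 1 ($k$-Dist-RR Shortest Path Problem).** *We are given a digraph $G=(V,A)$, vertices $s\ne t$, first-stage costs $c^1:A\to\mathbb N$, a number $k\in\mathbb N$, and a set $\mathcal S$ of scenarios with costs $c^S:A\to\mathbb N$. Let $\mathcal P$ be the set of simple $(s,t)$-paths. The task is to find $p\in\mathcal P$ of minimum total cost*
$$c_T(p)=c^1(p)+\max_{S\in\mathcal S}\ \min_{p'\in\mathcal P,\ |p'\setminus p|\le k}c^S(p').$$

Discrete scenarios are listed explicitly. With interval scenarios, every arc cost varies independently in an interval. Only the upper ends of the intervals matter, so this case is equivalent to a single discrete scenario. Costs may be zero, and parallel arcs are allowed. We write $n=|V|+|A|$.

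Unless P = NP, the problem cannot be approximated within any factor, even for $k=2$ and either two scenarios or interval scenarios [7]. The proof rests on the hardness of finding two disjoint paths in a digraph [13]. The motivating networks, however, are drawn on a map, and in planar digraphs a fixed number of disjoint paths can be found efficiently [21]. We therefore ask how well the problem can be solved in planar digraphs.

### 1.2. Disjoint Paths with Individual Costs

A section of $p$ that is kept in the second stage pays both cost functions, while an abandoned section pays only $c^1$. Since $p$ is simple, the sections must avoid each other. This leads to our second problem.

**Definition 2 (Disjoint Paths with Individual Costs).** *We are given a digraph, terminal pairs $(s_1,t_1),\dots,(s_m,t_m)$ and cost functions $c_1,\dots,c_m:A\to\mathbb N$. The task is to find vertex-disjoint $(s_i,t_i)$-paths $P_i$ minimizing $\sum_i c_i(P_i)$, or to report that no such paths exist.*

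### 1.3. Related Results

Recoverable robustness is due to Liebchen et al. [19]. With interval scenarios, the $k$-Dist-RR shortest path problem is solvable in polynomial time on series-parallel graphs [7] and, by a result of Jackiewicz et al. [15], on all acyclic digraphs. The latter authors also prove inapproximability for unbounded $k$ in digraphs that become planar and acyclic after deleting $O(k)$ arcs. Under budgeted uncertainty, even acyclic instances are hard [16].

Schrijver [21] finds a fixed number of disjoint paths in a planar digraph in polynomial time, even if each path is restricted to its own arc set; see also [22]. Guessing the most expensive arc turns this into an $O(n)$-approximation for Definition 2. We know of no better earlier bound for general planar digraphs.

For a *common* cost function, exact algorithms are known in several cases. Colin de Verdière and Schrijver [10] treat planar digraphs with the sources on one face and the sinks on another. In undirected graphs, Björklund and Husfeldt [6] solve the case of two paths, and Zhao and Xiao [24] that of any fixed number of paths. Individual costs behave differently: Li et al. [18] showed that already two paths are NP-hard in general graphs.

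Our proofs borrow several ideas. The description of paths by words in a free group is Schrijver's [21], and its connection with 2-SAT appears in [22]. We use the Sherali–Adams relaxation [23] and round it by conditioning, as in [4]. Freezing variables when a martingale reaches a barrier resembles sticky Brownian rounding [1]. The observation that random routes in a planar graph must often meet is taken from work on separators [5, 20]. Paying for a thin random border goes back to Baker [3], and our constant-factor algorithm follows the iterative scheme of Agarwal et al. [2].

### 1.4. Our Contribution and Outline

Section 2 shows that planarity alone does not help. The problem stays inapproximable if either $k$ or the number of scenarios is unbounded.

If both are fixed, Section 3 reduces the problem to disjoint paths with individual costs, and then to weighted 2-SAT instances that we call nested formulas. Their variables sit at the nodes of a planar graph. A node may carry polynomially many variables, so the formulas themselves are far from planar.

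Section 4 gives a constant-factor approximation and a quasi-polynomial approximation scheme for nested formulas. The key step is Lemma 12. Suppose that many pairs of nodes are joined by short chains of implications. Then two random chains meet with constant probability, and conditioning on a variable of one has a good chance to destroy the other. After polylogarithmically many conditionings, the formula can therefore be split cheaply.

The results for the two path problems are Theorems 15 and 16. All our algorithms are randomized. They always return a feasible solution if one exists, and approximation factors and running times refer to expectations.

## 2. THE COMPLEXITY IN PLANAR DIGRAPHS

### 2.1. Discrete Scenarios

We begin with a standard reduction.

**Theorem 3.** *If the number of discrete scenarios is part of the input, the 2-Dist-RR shortest path problem in planar digraphs is not approximable, unless* P = NP.

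**Proof.** Take a 3-SAT formula with three distinct variables per clause. For each variable take two parallel arcs, one per literal, and put these pairs in series. Paths then correspond to assignments. Let $c^1=0$. The scenario of a clause gives cost 1 to the negations of its three literals and cost 0 to all other arcs. Two new arcs suffice to reach cost 0 exactly if the assignment satisfies the clause. Hence the optimum is 0 if and only if the formula is satisfiable. ∎

### 2.2. Interval Scenarios

**Theorem 4.** *If $k$ is part of the input, the $k$-Dist-RR shortest path problem with interval scenarios in planar digraphs is not approximable, unless* P = NP.

**Proof.** Hamiltonicity of planar graphs is NP-complete [14]. It therefore suffices to decide, for an edge $st$ of a planar graph on $\nu\ge3$ vertices, whether there is a Hamiltonian $(s,t)$-path.

Draw the graph with straight, nonvertical edges, with $s$ leftmost and $t$ rightmost. Replace each edge by two opposite arcs. Subdivide every arc twice and mark its middle piece. Choose the marked pieces so short that their projections to the horizontal axis are disjoint.

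Draw a simple polygonal curve $Q$ from $s$ to $t$ that visits the marked pieces from left to right and traverses each in its direction, making an S-shaped turn where necessary. Elsewhere, $Q$ only crosses unmarked arcs. Placing a vertex at every crossing gives a planar digraph of polynomial size in which $Q$ is a path.

Let $c^1$ be 0 on all pieces of original arcs and 1 otherwise. Let the second-stage cost be 0 on $Q$ and 1 otherwise. Put $k=|Q|-(\nu-1)$. A simple path has total cost 0 exactly if it follows original arcs and contains at least $\nu-1$ marked pieces, that is, if it is Hamiltonian. ∎

## 3. FROM RECOVERABLE PATHS TO NESTED FORMULAS

### 3.1. Reduction to Disjoint Paths

**Lemma 5.** *Fix $k$ and $r$. From a planar $k$-Dist-RR instance with $r$ scenarios one can construct in polynomial time a list of planar instances of Definition 2, each with at most $2kr+1$ pairs, such that $\gamma$-approximations for them yield a $\gamma r$-approximation for the original instance.*

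**Proof.** Let $p$ be optimal, let $p^S$ be its best recovery path in scenario $S$, and let $N_S=p^S\setminus p$. Let $s=v_0,v_1,\dots,v_m=t$ be, in their order on $p$, the vertices $s$, $t$ and all vertices of $p$ incident with an arc of some $N_S$. They cut $p$ into $m\le2kr+1$ sections. Each $p^S$ consists of $N_S$ and of whole sections. Let $I_S$ be the set of their indices.

We enumerate all choices of distinct vertices $v_i$, of the first and last arc of each section, and of sets $N_S$ and $I_S$ with $|N_S|\le k$. We keep a choice only if, for every $S$, the set $N_S$ together with auxiliary arcs $(v_{i-1},v_i)$, $i\in I_S$, contains an $(s,t)$-path.

For such a choice, split $v_i$ into a sink $t_i$ and a source $s_{i+1}$, omitting $t_0$ and $s_{m+1}$. Each of these vertices retains only its guessed arc, so planarity is preserved. Put
$$c_i=c^1+\sum_{S:\,i\in I_S}c^S .$$

Disjoint paths $P_1,\dots,P_m$ concatenate to a simple $(s,t)$-path. For each $S$, the union of $N_S$ and the paths $P_i$, $i\in I_S$, contains a feasible recovery path. So the total cost is at most
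$$\sum_i c_i(P_i)+\sum_S c^S(N_S).$$
For the correct choice and the sections of $p$, this expression equals $c^1(p)+\sum_Sc^S(p^S)\le r\,c_T(p)$. ∎

### 3.2. Nested Formulas

**Definition 6 (Nested Formula).** *A nested formula consists of a host graph $H$, Boolean variables each placed at a node of $H$, and clauses $x\vee y$, where $x$ and $y$ are literals and may coincide. A clause $C$ is either hard, or soft with a weight $w(C)\in\mathbb N$. We require:*

1. *the variables of each clause lie at equal or adjacent nodes;*
2. *any two variables at the same node occur together in a hard clause.*

*An assignment $\sigma$ is feasible if it satisfies all hard clauses. Its weight $w(\sigma)$ is the total weight of the violated soft clauses. The minimum weight of a feasible assignment is denoted by* OPT.

Condition 2 arises when a node chooses a vertex of a finite tree. Take one variable for each tree edge, stating on which side of the edge the vertex lies. For any two edges, one of the four combinations of sides is empty, and we forbid it by a hard clause. An assignment satisfying these clauses orients the edges so that no vertex has two leaving edges. Then all edges point toward one vertex. These assignments thus correspond exactly to the vertices of the tree.

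### 3.3. Encoding Disjoint Paths

Consider a planar instance of Definition 2. We delete loops, treat the weak components separately and attach new pendant terminals by arcs of cost 0. Thus $G$ is a weakly connected plane digraph, the terminals are distinct and have degree one, and every arc has a nonterminal end.

Let $\mathcal G_m$ be the free group on $g_1,\dots,g_m$. A *labeling* is a map $A\to\mathcal G_m$. A solution $P=(P_1,\dots,P_m)$ defines the labeling $\psi_P$ with value $g_i$ on $P_i$ and value 1 elsewhere. Labelings $\varphi$ and $\psi$ are *homologous* if some map $f$ from the faces to $\mathcal G_m$ satisfies
$$\psi(a)=f(\mathrm{left}(a))^{-1}\,\varphi(a)\,f(\mathrm{right}(a))\qquad\text{for all }a\in A. \tag{3.1}$$

**Theorem 7 (Schrijver [21]).** *For fixed $m$ and $G$ as above, one can compute in polynomial time a list of labelings such that, for every solution $P$, the labeling $\psi_P$ is homologous to a member of the list.*

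We also need polynomially many candidates for each value $f(F)$.

**Lemma 8.** *For fixed $m$, one can compute in polynomial time a list of labelings and a set $W(F)\subseteq\mathcal G_m$ for every face $F$ with the following property. For every solution $P$, equation (3.1) holds with $\psi=\psi_P$, a listed $\varphi$, and values $f(F)\in W(F)$.*

**Proof.** Fix a spanning tree of the dual graph with root $F_0$. For a labeling $\chi$, let $\omega_\chi(F)$ be the product of the labels along the tree path from $F_0$ to $F$. A label is inverted if its arc is crossed from right to left. Put
$$\hat\chi(a)=\omega_\chi(\mathrm{left}(a))\,\chi(a)\,\omega_\chi(\mathrm{right}(a))^{-1}.$$
Then (3.1) holds for $\psi=\psi_P$, $\varphi=\hat\psi_P$ and $f=\omega_{\psi_P}$. It suffices to list candidates for these objects. Note also that (3.1) always implies $\hat\varphi=f(F_0)\,\hat\psi\,f(F_0)^{-1}$.

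Fix a face $F$. Draw a new directed path with two arcs inside $F_0$ and another inside $F$. Attach the middle vertex of each to a nonterminal vertex of its face. The ends of these paths are the terminal pairs $m+1$ and $m+2$. No face is created, and every solution $P$ extends to the new digraph.

Apply Theorem 7 to it. For some listed $\chi$ and some $\gamma\in\mathcal G_{m+2}$, we have $\hat\chi=\gamma\hat\psi_P\gamma^{-1}$ on the old arcs. On the two new paths, $\hat\chi$ takes the values
$$\gamma g_{m+1}\gamma^{-1}\quad\text{and}\quad\bigl(\gamma\,\omega_{\psi_P}(F)\bigr)\,g_{m+2}\,\bigl(\gamma\,\omega_{\psi_P}(F)\bigr)^{-1}.$$

Let $\pi$ be the homomorphism that deletes $g_{m+1}$ and $g_{m+2}$. If $g$ is a generator, the reduced word of $ugu^{-1}$ determines $u$ up to right multiplication by a power of $g$. Hence we can read off $\pi(\gamma)$ and $\pi(\gamma)\omega_{\psi_P}(F)$. This gives $\omega_{\psi_P}(F)$ and $\hat\psi_P=\pi(\gamma)^{-1}\pi(\hat\chi)\pi(\gamma)$. We do this for every face $F$ and every listed $\chi$ of the required form. ∎

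**Theorem 9.** *For fixed $m$, one can construct in polynomial time a list of nested formulas with planar hosts such that:*

1. *every feasible assignment $\sigma$ yields, in polynomial time, disjoint paths of cost at most $w(\sigma)$;*
2. *for every solution $P$, one of the formulas has a feasible assignment of weight $\sum_ic_i(P_i)$.*

**Proof.** Let $\varphi$ be a labeling from Lemma 8. Going clockwise around a nonterminal vertex $v$, let the faces and arcs be $F^v_0,a_1,F^v_1,\dots,a_d,F^v_d=F^v_0$. Let $e_j=1$ if $a_j$ leaves $v$, and $e_j=-1$ otherwise. Put
$$y^v_j=\varphi(a_1)^{e_1}\cdots\varphi(a_j)^{e_j}.$$
We discard $\varphi$ unless $y^v_d=1$ for all such $v$ and, for each $i$, the labels of the arcs at $s_i$ and $t_i$ are conjugate to $g_i$. Labelings homologous to some $\psi_P$ pass this test.

Let $T$ be the Cayley tree of $\mathcal G_m$, with edges $\{u,ug_i\}$. Let $T'$ arise from $T$ by subdividing each edge once. The group acts on both trees by left multiplication.

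The nodes of the host are the faces and the nonterminal vertices of $G$. Its edges are the dual edges and the incidences between vertices and faces. The host is planar, since it arises from the dual graph by inserting stars into some of its faces.

A face $F$ chooses a vertex $f(F)$ of the smallest subtree of $T$ containing $W(F)$. A vertex $v$ chooses a vertex $f(v)$ of the smallest subtree of $T'$ containing all sets $y^v_jW(F^v_j)$. We encode these choices as in Section 3.2. A *half-tree* is one side of an edge of $T$ or $T'$. For a half-tree $Y$, a group element $y$ and a node $u$, the statement "$yf(u)\in Y$" is a literal at $u$ or a constant. We add the following clauses.

- For each $v$ and $j$, and half-trees $Y,Y'$ at distance at least 2 in $T'$, a hard clause forbids "$f(v)\in Y$ and $y^v_jf(F^v_j)\in Y'$".
- For each arc $a$ and each edge $\{u,ug_i\}$ of $T$, with sides $Y^-\ni u$ and $Y^+\ni ug_i$, a hard clause forbids "$f(\mathrm{left}(a))\in Y^+$ and $\varphi(a)f(\mathrm{right}(a))\in Y^-$".
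- In the same situation, a soft clause of weight $c_i(a)$ forbids "$f(\mathrm{left}(a))\in Y^-$ and $\varphi(a)f(\mathrm{right}(a))\in Y^+$".

In each case we only need the edges of the smallest subtree containing all possible positions of the two compared points. So there are polynomially many clauses. Constants are simplified away. A clause that is always false is expressed by one extra variable, placed at an isolated node and fixed by a hard clause. The formula is nested.

Take a feasible assignment and define $\psi$ by (3.1). Fix $v$ and put $z_j=y^v_jf(F^v_j)$. Then $z_{j-1}^{-1}z_j=\psi(a_j)^{e_j}$ and $z_d=z_0$. The first group of clauses says precisely that every $z_j$ has distance at most 1 from $f(v)$ in $T'$. Thus all $z_j$ lie on one edge of $T$.

By the second group, all arcs at $v$ then have labels in $\{1,g_i\}$ for a single $i$. Since $z_d=z_0$, as many arcs with label $g_i$ enter $v$ as leave it. The arcs at $s_i$ and $t_i$ have the same face on both sides, so their labels are conjugate, and hence equal, to $g_i$.

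Consequently, the sets $A_i=\psi^{-1}(g_i)$ are vertex-disjoint and contain $(s_i,t_i)$-paths. The violated soft clauses have total weight $\sum_ic_i(A_i)$. This proves the first claim.

For the second, take $\varphi$ and the values $f(F)$ from Lemma 8. At each $v$, the points $z_j$ either coincide or are the two ends of an edge of $T$. Let $f(v)$ be their common value or the midpoint of that edge. This assignment is feasible and has the stated weight. ∎

## 4. APPROXIMATION ALGORITHMS

Consider a nested formula whose hard clauses are satisfiable, which can be tested by 2-SAT. Let $N\ge3$ bound its numbers of nodes, variables and clauses.

### 4.1. The Relaxation

A *pseudo-distribution* $\mu$ of level $L$ specifies a probability distribution on the assignments of every set of at most $L$ variables, with consistent marginals. For a clause $C=x\vee y$, put
$$d(C)=\mu(\neg x\wedge\neg y).$$
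We always require $d(C)=0$ for hard clauses. Minimizing $\sum_Cw(C)d(C)$ over the soft clauses is a linear program with $N^{O(L)}$ variables and constraints. Its value is at most OPT. Conditioning on a literal of positive probability gives a pseudo-distribution of level $L-1$.

For $L\ge3$ and any literals $x,y,z$, we have
$$\mu(x\wedge\neg z)\le\mu(x\wedge\neg y)+\mu(y\wedge\neg z), \tag{4.1}$$
$$\mu(x\ne y)=2\mu(x\wedge\neg y)+\mu(y)-\mu(x). \tag{4.2}$$
In particular, $\mu(x\neq y)$ satisfies the triangle inequality.

The *implication digraph* has the arcs $\neg x\to y$ and $\neg y\to x$ for each clause $C=x\vee y$. If both get the length $d(C)$, then (4.1) shows that $\mu(x\wedge\neg z)$ is at most the distance from $x$ to $z$.

Our algorithms fix the variables gradually and never change a fixed value. A variable that is not yet fixed is called *open*, and so are its literals.

### 4.2. A Constant Factor in Polynomial Time

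This subsection uses two cited facts that are not needed for the approximation scheme.

First, let $I$ be the intersection graph of given connected subgraphs of a planar graph. Then one can compute in polynomial time a planar graph on $V(I)$ whose distances agree with those of $I$ up to absolute constant factors (Davies [11]; see also [9]).

Second, for every $\Delta$, a planar graph has an efficiently samplable partition into clusters of diameter at most $\Delta$, measured in the whole graph, that cuts each ball of radius $t$ with probability $O(t/\Delta)$ [17].

Together they give an absolute constant $\Delta\ge1$ and a random partition of $I$ into clusters of diameter at most $\Delta$, such that each ball of radius 2 lies in one cluster with probability at least $1/2$.

**Theorem 10.** *Nested formulas with planar hosts admit a randomized polynomial-time $O(1)$-approximation.*

**Proof.** Let $\mu$ be optimal at level 3 and put $\delta=1/(30\Delta)$. Draw $\theta$ uniformly from $(\frac12,\frac12+\delta)$ and set all literals with $\mu(x)>\theta$ to true. The open literals now have probabilities within $\delta$ of $\frac12$. We repeat the following step until none is left.

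For an open literal $x$, consider the literals reachable from $x$ by a path of open literals of $d$-length at most $\delta$. Let $U(x)$ be the set of their nodes, which is connected in $H$. Let $I$ be the intersection graph of the sets $U(x)$.

By (4.2), a literal $a$ reached from $x$ satisfies $\mu(x\ne a)\le4\delta$. By nestedness, two open variables at one node have literals $a,b$ with $\mu(a\ne b)\le2\delta$. Hence, if $x$ and $y$ are adjacent in $I$, then $\mu(x\ne y)\le10\delta$ or $\mu(x\ne\neg y)\le10\delta$.

Partition $I$ as above and choose a literal $x_0$ in every cluster. Call $x$ a *seed* if all its neighbors lie in its cluster and $\mu(x\ne x_0)\le10\delta\Delta$. Draw $\rho$ uniformly from $(0,\delta)$. Set to true all literals reachable from a seed by a path of open literals of length at most $\rho$.

This is consistent. If $a$ and $\neg a$ were both reached, their seeds would lie in one cluster, and we would get $1=\mu(a\ne\neg a)\le8\delta+20\delta\Delta<1$.

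The literals $x$ and $\neg x$ are adjacent in $I$. If the ball of radius 2 around $x$ lies in one cluster, one of them is a seed. So each step fixes each open variable with probability at least $1/2$.

Suppose $C=x\vee y$ is violated in the end, and consider the first step that fixes one of its variables. Up to symmetry, this step sets $\neg x$ to true but not $y$. Then $\theta$ or $\rho$ lies in an interval of length at most $d(C)$, which is impossible if $d(C)=0$. Each step thus has probability at most $2d(C)/\delta$ of doing so. The clause is exposed to the initial step and, in expectation, to at most two more. The result is therefore feasible and has expected weight at most $6\,\mathrm{OPT}/\delta$. ∎

### 4.3. Revealing a Variable

We now develop the approximation scheme. We only assume that the host has no $K_h$ minor, for a fixed $h\ge3$. Planar hosts correspond to $h=5$.

We guess the largest weight $B$ of a clause violated by an optimal assignment, with $B=0$ if there is none, and make all heavier clauses hard. Then $B\le\mathrm{OPT}$, and every feasible assignment has weight at most $NB$.

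Let $\sigma$ be any feasible assignment. We describe a procedure that improves it. Let $\eta\le1/6$ be the reciprocal of an integer, and put
$$\delta=\frac{\eta^2}{4},\qquad z=\lfloor\log_2N\rfloor+1,\qquad R=\Bigl\lceil\frac{160\,z\ln^2N}{\eta\delta}\Bigr\rceil,\qquad b=2R+1,$$
$$J_0=\Bigl\lceil\frac{24h^4b^2\ln(2N)}{\eta\delta}\Bigr\rceil,\qquad J=2J_0\Bigl\lceil\log_2\frac{zN}{\eta}\Bigr\rceil,\qquad L=zJ+3.$$
Thus $L=(\log N/\eta)^{O(1)}$.

The procedure maintains disjoint node sets called *blocks*. They contain all open variables, and no clause has open variables in two blocks. Every block has its own pseudo-distribution $\mu$, and its open literals satisfy
$$\eta<\mu(x)<1-\eta. \tag{4.3}$$

For an open literal put $q(x)=(\mu(x)-\eta)/(1-2\eta)$. For a fixed literal let $q(x)\in\{0,1\}$ be its value. Then $q(\neg x)=1-q(x)$. The *charge* of $C=x\vee y$ is
$$\mathrm{ch}(C)=\begin{cases}d(C)/(1-2\eta)&\text{if $x$ and $y$ are open},\\ \max\{0,\,1-q(x)-q(y)\}&\text{otherwise.}\end{cases}$$
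Since $d(C)\ge1-\mu(x)-\mu(y)$, in both cases
$$\mathrm{ch}(C)\ge\max\{0,\,1-q(x)-q(y)\}. \tag{4.4}$$

Let $\Phi=\sum_Cw(C)\,\mathrm{ch}(C)$, summed over the soft clauses. We will keep the charge of every hard clause at 0. Once all variables are fixed, the assignment is therefore feasible and has weight $\Phi$.

Initially, all nodes form one block, and $\mu$ is an optimal pseudo-distribution of level $L$. We set every literal with $\mu(x)\ge1-\eta$ to true. Now $q(x)$ is a nondecreasing function of $\mu(x)$ with slope at most $1/(1-2\eta)$. Also, $\mu(\neg x)-\mu(y)\le d(C)$. Hence $\mathrm{ch}(C)\le d(C)/(1-2\eta)$ for every clause, and
$$\Phi\le\mathrm{OPT}/(1-2\eta). \tag{4.5}$$

To *reveal* an open variable $x$ of a block, let $\mu^1$ and $\mu^0$ be $\mu$ conditioned on $x$ and on $\neg x$. Replace $\mu$ by $\lambda\mu^1+(1-\lambda)\mu^0$, initially with $\lambda=\mu(x)$. While $0<\lambda<1$, do the following.

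1. Find the largest interval in $[0,1]$ around $\lambda$ on which all open literals of the block have probabilities in $[\eta,1-\eta]$.
2. Move $\lambda$ to one of the two ends of this interval, at random and without changing its expectation.
3. Set every open literal of the block that now has probability $1-\eta$ to true.

**Lemma 11.** *Revealing $x$ takes at most $N+1$ steps and preserves (4.3). It ends with $\mu^1$ with probability $\mu(x)$, and with $\mu^0$ otherwise. No charge increases in expectation. In particular, hard clauses keep charge 0.*

**Proof.** Every step but the last fixes a variable, and step 3 restores (4.3). The value $\lambda$ is a martingale ending in $\{0,1\}$, which gives the stated probabilities. On the interval of step 1, every charge is an affine function of $\lambda$. So step 2 preserves its expectation. Step 3 changes no value of $q$, and by (4.4) it increases no charge. ∎

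### 4.4. Shrinking the Balls

A *phase* replaces a block $K$ by blocks with at most $|K|/2$ nodes. Its first part consists of rounds, each of which reveals one variable.

Consider a clause $C$ whose variables are open in $K$ at the start of the phase. Let $\ell(C)$ be the largest value that $d(C)$ has taken so far, either at the start of the phase or at the end of a round. For all other clauses put $\ell(C)=0$. We use $\ell$ as the length function in the implication digraph on the open literals of $K$.

A *link* is a pair $(x,y)$ of open literals such that the distance from $x$ to $y$ is at most $\delta$. We allow $x=y$. If $(x,y)$ is a link, so is $(\neg y,\neg x)$.

A *chain* from node $u$ to node $v$ is a sequence of $b$ links $(x_1,y_1),\dots,(x_b,y_b)$ such that $x_1$ lies at $u$, $y_b$ lies at $v$, and $y_i,x_{i+1}$ lie at equal or adjacent nodes of $H$. Let $\mathcal Z(u,v)$ be the set of these chains. It has at most $(2N)^{2b}$ elements. During the phase it can only shrink, because lengths grow and variables become fixed.

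Let $H_K$ be the graph on those nodes of $K$ that carry an open variable. Two nodes are adjacent if they are adjacent in $H$ or carry the two ends of a link. By inserting links of the form $(x,x)$, every path with at most $2R$ edges in $H_K$ becomes a chain.

We perform rounds as long as some ball $X$ of radius $R$ in $H_K$ has more than $|K|/2$ nodes. A round works as follows.

1. For every link, fix a path of length at most $\delta$ that witnesses it. For each interval $[j\delta,(j+1)\delta)$ containing the probability of a literal of this path, choose one such literal as a *representative*.
2. Draw a *random chain*: choose $u,v\in X$ uniformly and independently, and then a uniform member of $\mathcal Z(u,v)$.
3. Choose uniformly one of the at most $b/\delta$ representatives of this chain, and reveal its variable.

**Lemma 12.** *From any state, the probability that more than $2J_0$ further rounds are needed is at most $1/2$.*

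**Proof.** The witness paths of a chain project to a walk in $H$, which we call its *trace*.

*Step 1: the traces of two independent random chains meet with probability at least $h^{-4}$.*

Choose nodes $v_i$ and $v_{ij}=v_{ji}$ of $X$ uniformly and independently, for $1\le i\ne j\le h$. For each ordered pair $(i,j)$, let $W_{ij}$ be the trace of a uniform chain from $v_i$ to $v_{ij}$. Call $(i,j)$ and $(i',j')$ *unrelated* if $i\ne i'$ and $\{i,j\}\ne\{i',j'\}$. The corresponding chains are then independent random chains.

Suppose that $W_{ij}$ and $W_{i'j'}$ are disjoint for all unrelated pairs. For $i<j$, keep all of $W_{ij}$, and keep the part of $W_{ji}$ before its first node on $W_{ij}$. This part contains $v_j$, because $v_j$ lies on a walk $W_{jl}$ with $l\notin\{i,j\}$. For each $i$, take the union of the kept walks starting at $v_i$. These $h$ sets are connected, disjoint and pairwise adjacent. They form a $K_h$ minor, a contradiction.

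So in every outcome the walks of some unrelated pair meet. There are fewer than $h^4$ such pairs, which proves the claim.

*Step 2: if the round draws the chain $Z$, then each chain $Z'$ whose trace meets that of $Z$ ceases to be a chain with probability at least $\eta\delta/b$.*

At a common node, let $a$ be a literal of a witness path of $Z$. Let $a'$ be a literal at the same node on the witness path of a link $(x',y')$ of $Z'$. Let $a^*$ be the representative on the path of $a$ whose probability lies in the same interval as $\mu(a)$. One of $a,a^*$ precedes the other on this path, so (4.2) gives $\mu(a\ne a^*)\le3\delta$.

The variables of $a$ and $a'$ coincide or share a hard clause. So there are $\tilde a\in\{a,\neg a\}$ and $\tilde a'\in\{a',\neg a'\}$ with $\mu(\tilde a\wedge\neg\tilde a')=0$. Let $\tilde a^*$ be $a^*$ with the same sign as $\tilde a$. Put $e=y'$ if $\tilde a'=a'$, and $e=\neg x'$ otherwise. In both cases $\mu(\tilde a'\wedge\neg e)\le\delta$. By (4.1),
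$$\mu(\tilde a^*\wedge\neg e)\le4\delta=\eta^2 .$$

With probability at least $\delta/b$, the round reveals the variable of $a^*$. It then ends with $\mu$ conditioned on $\tilde a^*$ with probability $\mu(\tilde a^*)>\eta$. In that case $\neg e$ has probability less than $\eta$. By (4.3), its variable is no longer open, and $Z'$ is no longer a chain.

*Step 3: a potential function.* Let
$$\Psi=\sum_{u,v\in K}\ln\bigl(1+|\mathcal Z(u,v)|\bigr),\qquad\text{so that}\qquad0\le\Psi\le3b\,|K|^2\ln(2N).$$
No term ever increases. If a nonempty set $\mathcal Z(u,v)$ loses a fraction $\xi$ of its members, its term drops by at least $\xi/2$.

By Steps 1 and 2, a round destroys an independent random chain with probability at least $\eta\delta/(h^4b)$. Since $|X|>|K|/2$, it decreases $\Psi$ in expectation by at least $|K|^2\eta\delta/(8h^4b)$. The expected number of further rounds is thus at most $J_0$, and Markov's inequality finishes the proof. ∎

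If a phase needs more than $J$ rounds, we *abort* the whole procedure and return $\sigma$. By Lemma 12, a given phase aborts with probability at most $\eta/(zN)$.

We also need to bound the final lengths. By Lemma 11, the values of $d(C)$ after successive rounds form a martingale in $[0,1]$. If it starts at $d_0$, Doob's maximal inequality gives $\Pr[\ell(C)\ge t]\le d_0/t$. Integrating over $t\in[1/N,1]$, we obtain
$$\mathbb E\,\ell(C)\le\frac1N+\mathrm{ch}_0(C)\ln N, \tag{4.6}$$
where $\mathrm{ch}_0$ is the charge at the start of the phase. Hard clauses have length 0.

### 4.5. Splitting a Block

When the rounds end, every ball of radius $R$ in $H_K$ has at most $|K|/2$ nodes. We partition $H_K$ by the method of Călinescu et al. [8]. Draw $R'$ uniformly from $[R/2,R]$, and order the nodes at random. Assign each node to the first node within distance $R'$ of it. The resulting clusters have at most $|K|/2$ nodes, and for every node $u$,
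$$\Pr[\text{the ball of radius 2 around $u$ meets two clusters}]\le\frac{16\ln N}{R}. \tag{4.7}$$

We recall the standard argument [12]. If the ball is cut, the first node within distance $R'+2$ of $u$ has distance more than $R'-2$ from $u$. The $j$th closest node to $u$ plays this role with probability at most $8/(jR)$. Summing over $j$ gives (4.7).

A *border node* is a node with a neighbor in another cluster. We fix all variables at border nodes in two steps.

1. Draw $\theta$ uniformly from $(\frac12,1)$. Obtain an assignment $\tau$ from $\sigma$ by making every literal with $q(x)>\theta$ true. It agrees with all fixed variables.
2. Draw $\rho$ uniformly from $(0,\delta)$. Consider the implication digraph, with lengths $\ell$, on those open literals of $K$ that are true in $\tau$. Let $M$ be the set of literals at distance at most $\rho$ from a literal at a border node. Set the literals of $M$ to true.

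No clause now has open variables in two clusters. The clusters become the new blocks, and each receives a copy of the current $\mu$. This ends the phase.

**Lemma 13.** *In the splitting step, hard clauses keep charge 0. The expected increase in the charge of a clause $C$ is at most*
$$\frac{32\ln N}{R}\Bigl(\mathbf 1[\sigma\text{ violates }C]+4\,\mathrm{ch}(C)+\frac{\ell(C)}{\delta}\Bigr).$$

**Proof.** Let $C=x\vee y$. Suppose that $\tau$ violates $C$ but $\sigma$ does not. Up to symmetry, we then have $q(y)\le\theta<q(\neg x)$. By (4.4), $\tau$ therefore violates $C$ with probability at most $\mathbf 1[\sigma\text{ violates }C]+4\,\mathrm{ch}(C)$. It never violates a hard clause.

The charge of $C$ can only increase if, up to symmetry, $\neg x\in M$ and $y$ is not true after the step. The new charge is then at most 1. The node of $x$ has distance at most 1 from a border node in $H_K$, so the event in (4.7) occurs at this node. Moreover, one of the following holds.

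- The assignment $\tau$ violates $C$. This event is independent of the partition.
- The literal $y$ is open and true in $\tau$, and $\rho$ separates the distances of $\neg x$ and $y$ in step 2. Given the partition and $\theta$, this has probability at most $\ell(C)/\delta$.

Neither case is possible for a hard clause. Multiplying by (4.7), and by 2 for the symmetric case, gives the bound. ∎

### 4.6. The Approximation Scheme

**Theorem 14.** *For fixed $h$ and every $\varepsilon\in(0,1]$, nested formulas whose host has no $K_h$ minor admit a randomized $(1+\varepsilon)$-approximation. Its running time is $2^{(\log N/\varepsilon)^{O(1)}}$ times a polynomial in the input length.*

**Proof.** The procedure has $z$ stages. Each stage applies one phase to every current block. Block sizes halve in each stage, so no block and no open variable remains in the end.

Each pseudo-distribution has been conditioned at most $zJ$ times, so its level stays at least 3. There are at most $zN$ phases, so the procedure aborts with probability at most $\eta$. For the analysis, we leave $\Phi$ unchanged after an abort.

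Consider a stage that starts with the value $\Phi$ and ends with $\Phi'$. Each clause is affected by at most one phase of this stage. Lemmas 11 and 13 and inequality (4.6) give
$$\mathbb E\,\Phi'\le\Phi+\frac{32\ln N}{R}\Bigl(w(\sigma)+4\Phi+\frac{B+\Phi\ln N}{\delta}\Bigr)\le\Phi+\frac{\eta}{z}\bigl(\Phi+w(\sigma)+B\bigr).$$
Over all stages, the expectation of $\Phi+w(\sigma)+B$ thus grows by a factor of at most $(1+\eta/z)^z\le1+2\eta$.

Let $\sigma'$ be the feasible assignment returned. By (4.5), the bound $B\le\mathrm{OPT}$ and the probability of an abort,
$$\mathbb E\,w(\sigma')\le\frac{1+2\eta}{1-2\eta}\,\mathrm{OPT}+2\eta\bigl(w(\sigma)+B\bigr)+\eta\,w(\sigma)\le(1+8\eta)\,\mathrm{OPT}+3\eta\,w(\sigma).$$

Start with any feasible assignment, whose weight is at most $NB$, and apply the procedure $\lceil\log_2(N/\eta)\rceil$ times. Since $3\eta\le1/2$, the expected weight is then at most
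$$\frac{1+8\eta}{1-3\eta}\,\mathrm{OPT}+\eta B\le(1+23\eta)\,\mathrm{OPT}.$$
We take $\eta=1/\lceil23/\varepsilon\rceil$ and return the best result over all guesses of $B$.

The running time is dominated by solving the linear program, conditioning its solution and listing the chains. These take time $N^{O(L)}$ times a polynomial in the input length. Each continuous random choice matters only through its position among polynomially many rational breakpoints, so it can be sampled exactly in expected polynomial time. ∎

We return to the path problems. For fixed $m$, the formulas of Theorem 9 have size polynomial in $n$. Theorems 10 and 14 therefore give the following result.

**Theorem 15.** *For every fixed number of terminal pairs, the disjoint paths problem with individual costs in planar digraphs admits*

1. *for every $\varepsilon\in(0,1]$, a randomized $(1+\varepsilon)$-approximation in time $2^{(\log n/\varepsilon)^{O(1)}}$ times a polynomial in the input length;*
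2. *a randomized polynomial-time approximation whose factor is an absolute constant.*

Replacing each edge by two opposite arcs gives the same for undirected planar graphs. Finally, we apply Lemma 5.

**Theorem 16.** *Fix $k$ and $r$. The $k$-Dist-RR shortest path problem in planar digraphs with $r$ discrete scenarios admits*

1. *for every $\varepsilon\in(0,1]$, a randomized $(1+\varepsilon)r$-approximation in time $2^{(\log n/\varepsilon)^{O(1)}}$ times a polynomial in the input length;*
2. *a randomized polynomial-time $O(r)$-approximation, where the constant does not depend on $k$ or $r$.*

*For interval scenarios, both statements hold with $r=1$.*

## 5. CONCLUSIONS

With interval scenarios and a fixed recovery parameter, the $k$-Dist-RR shortest path problem is inapproximable in general digraphs. We showed that in planar digraphs it has a quasi-polynomial approximation scheme and a polynomial-time constant-factor approximation. The same holds for a fixed number of disjoint paths with individual costs. By Theorems 3 and 4, neither the bound on $k$ nor the bound on the number of scenarios can be dropped.

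The constants and exponents are large, and we have not optimized them. Our arguments do not give a polynomial-time approximation scheme, and they do not cover $\Gamma$-scenarios. For $r\ge2$ scenarios we lose a factor of $r$, because Lemma 5 replaces the maximum over the scenarios by their sum. Removing this loss would call for a version of Theorem 14 that controls several weight functions at once.
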